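# The Minimax Rates of Reinforcement Learning with Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The ApproPO algorithm of Miryoosefi et al. (2019) reduces reinforcement learning with convex constraints to $T$ calls to a scalar-reward solver. Its Euclidean error is $O(T^{-1/2})$, whatever the number of states and measurements. We determine, up to universal constants, the best guarantee of this kind that any reduction can have. With $A$ actions and discount $\gamma$, the optimal exponent is $\min\{1,\frac12+\log_A\frac1\gamma\}$, with a logarithmic factor at the transition. With coverability $k$, normalized error $\epsilon$ costs $\Theta(\min\{\epsilon^{-2},\sqrt k/\epsilon\})$ calls. We also settle the two other common ways of measuring constraint violation. The cost is $\Theta(k/\epsilon^2)$ calls in $\ell_1$ and $k^{\Theta(1/\epsilon)}$ calls in $\ell_\infty$. The last upper bound holds in every norm, and its lower bound holds even when a single policy satisfies all the constraints.

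## 1 Introduction

Many goals in reinforcement learning (RL) ask that a vector of expected measurements lie in a convex set. Miryoosefi et al. (2019) showed that such goals can be met by repeatedly calling an ordinary RL solver and mixing the policies it returns. For measurements of norm at most one, their algorithm ApproPO has error $O\big(\frac1{1-\gamma}T^{-1/2}\big)$ after $T$ calls. Each call is a full training run, so it matters whether fewer would do.

At first the answer seems to be no. The solver minimizes linear functions over a convex set, and the simplex gives an $\Omega(T^{-1/2})$ lower bound for such oracles (Jaggi, 2013; Lan, 2013). But this example needs more than $T$ policies with orthogonal measurements of full length. An agent with $A$ actions takes $\log_A T$ steps to select one of $T$ behaviors, and by then discounting has shrunk its measurements. We find the exact effect of this restriction, with algorithms (§3) and matching hard instances (§4).

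Later reductions lower the number of stored policies (Cai et al., 2021) or treat general convex objectives (Zahavy et al., 2021). Their dimension-free rate for the distance to a general convex set remains $T^{-1/2}$. For $d$ linear constraints, multiplicative weights uses $O(\epsilon^{-2}\log d)$ calls (Syed and Schapire, 2008). Cutting planes use $O(d^2\log\frac1\epsilon)$ linear minimizations (Halbey et al., 2026), and for subgradient oracles the joint dependence on $d$ and $\epsilon$ is known (Obozov and Gasnikov, 2026). Gladin (2026) replaces $d$ by the dimension of a subspace that approximates the oracle's answers to within $O(\epsilon)$. That dimension can still be of order $\epsilon^{-2}$ with two actions. In approximation theory, compactness is known to improve the $T^{-1/2}$ rate (Makovoz, 1996; Siegel and Xu, 2022). To our knowledge, the optimal dimension-free rates for Markov decision processes (MDPs) with bounded action sets or bounded coverability were not known.

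Our contributions are: (1) the minimax Euclidean rate, which is polynomially faster than ApproPO's for every fixed finite action set and discount; (2) the minimax rate in $\ell_1$, which covers total-variation constraints on visitation distributions; and (3) the minimax rate in $\ell_\infty$, which shows that the dependence on the number of constraints can be removed, but only at a cost exponential in $1/\epsilon$.

## 2 Setup and preliminaries: Defining the minimax problem

Consider an MDP with countable state and action sets and discount $\gamma\in[0,1)$. Each step produces a measurement in the unit ball of a norm $\|\cdot\|$ on $\mathbb R^d$. Let $z(s,a)$ be its mean at state $s$ and action $a$. As in Miryoosefi et al., $\Pi$ is an arbitrary finite class of stationary policies. If $q_h^\pi(s,a)$ is the probability that $\pi$ visits $(s,a)$ at step $h$, its long-term measurement is

$$\bar z(\pi)=\sum_{h\ge0}\gamma^h\sum_{s,a}q_h^\pi(s,a)\,z(s,a).\tag{1}$$

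Both $q_h$ and $\bar z$ extend linearly to mixed policies $\mu\in\Delta(\Pi)$. Given a nonempty closed convex target $\mathcal C$, let $F(x)=\mathrm{dist}(x,\mathcal C)$ in the same norm. Put $\mathrm{opt}=\min_\mu F(\bar z(\mu))$, attained at a long-term measurement $z^\star$. The *error* of $\mu$ is $F(\bar z(\mu))-\mathrm{opt}$.

We use the oracles of Miryoosefi et al.

**Best-response oracle.** Given $\lambda\in\mathbb R^d$, it returns $\pi\in\Pi$ minimizing $\lambda\cdot\bar z(\pi)$ to within $\epsilon_0$.

**Estimation oracle.** Given $\pi\in\Pi$, it returns $\hat z$ with $\|\hat z-\bar z(\pi)\|\le\epsilon_1$.

The oracles are exact unless stated otherwise.

The *coverability* at step $h$ (Xie et al., 2023) is
$$\mathrm{Cov}_h=\sum_{s,a}\max_{\pi\in\Pi}q_h^\pi(s,a).$$
In a block MDP, for example, it is at most the number of latent states times the number of actions, however many observations there are. We study two families of instances, with no limit on $d$ or on the number of states.

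* **Bounded coverability.** For given integers $k_0,k_1,\ldots\ge2$, we have $\mathrm{Cov}_h\le k_h$ for all $h$.
* **Bounded actions.** There are at most $A$ actions, where $A\ge2$. Here we set $k_h=A^{h+1}$.

The second family also has $\mathrm{Cov}_h\le k_h$, because every $q_h^\pi$ is at most $A^{h+1}$ times the visitation distribution of the uniformly random policy.

A *$T$-call reduction* is a possibly randomized procedure that knows $d$, $\gamma$, $(k_h)$, the norm, $\Pi$ and $\mathcal C$. It learns about the MDP only through at most $T$ calls to each oracle, and it outputs any $\mu\in\Delta(\Pi)$. It may evaluate or output policies that no oracle has returned, and its computation is free. For either family, $\mathcal E_p(T)$ denotes the infimum over reductions of the worst-case expected error when the norm is $\ell_p$.

## 3 Approach, algorithms, and analysis

A policy affects the measurement at step $h$ only through the pair $(s_h,a_h)$. We view this pair as a message from the policy, with effectively $k_h$ possible values. A short message prevents many policies from having unrelated measurements, and the algorithms exploit this without knowing the MDP. The hard instances encode as much in the message as its length allows.

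### 3.1 Main result

Define
$$\Psi_T=\sum_{h\ge0}\gamma^h\min\Big\{1,\sqrt{k_h/T}\Big\},\qquad 
\Phi_T=\sum_{h\ge0}\gamma^h\min\Big\{1,\frac{\ln k_h}{\ln T}\Big\}.$$
Both are at most $\frac1{1-\gamma}$. We write $\asymp$ for equality up to universal constant factors.

**Theorem 3.1.** *For either family, every $\gamma\in[0,1)$ and every $T\ge2$,*
$$\mathcal E_2(T)\asymp\frac{\Psi_T}{\sqrt T},\qquad \mathcal E_1(T)\asymp\Psi_T,\qquad \mathcal E_\infty(T)\asymp\Phi_T.$$
*The upper bounds are attained by deterministic reductions. The lower bounds hold on feasible instances.*

The theorem combines Theorems 3.4–3.6, 4.2 and 4.4. Two special cases are worth stating.

**Corollary 3.2.** *(a) Let $k_h=k$ for all $h$, and let $\epsilon$ be below a universal constant. The number of calls necessary and sufficient for error $\frac{\epsilon}{1-\gamma}$ is $\Theta(\min\{\epsilon^{-2},\sqrt k/\epsilon\})$ in $\ell_2$, $\Theta(k/\epsilon^2)$ in $\ell_1$, and $k^{\Theta(1/\epsilon)}$ in $\ell_\infty$.*

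*(b) Fix $A$ and $\gamma\in(0,1)$, and let $\beta=\log_A(1/\gamma)$. Up to factors depending on $A$ and $\gamma$, the minimax errors with $A$ actions are:*

| | $\gamma\sqrt A>1$ | $\gamma\sqrt A=1$ | $\gamma\sqrt A<1$ |
|---|---|---|---|
| $\ell_2$ | $T^{-1/2-\beta}$ | $T^{-1}\ln T$ | $T^{-1}$ |
| $\ell_1$ | $T^{-\beta}$ | $T^{-1/2}\ln T$ | $T^{-1/2}$ |
| $\ell_\infty$ | $1/\ln T$ | $1/\ln T$ | $1/\ln T$ |

Part (a) follows by substitution. For (b), the terms of $\Psi_T$ with $A^{h+1}\le T$ equal $\sqrt{A/T}\,(\gamma\sqrt A)^h$, and the others sum to order $T^{-\beta}$. The last row holds because $\sum_h(h+1)\gamma^h$ converges.

For $A=4$ and $\gamma=0.99$, the best Euclidean exponent is about $0.507$, so ApproPO's exponent is nearly optimal. Under constant coverability, the number of calls can be reduced quadratically.

The first two upper bounds rest on one inequality.

**Lemma 3.3.** *For any $\pi_1,\dots,\pi_T\in\Pi$,*
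$$\sum_h\gamma^h\sum_{s,a}\Big(\sum_t q_h^{\pi_t}(s,a)^2\Big)^{1/2}\le T\,\Psi_T.$$

*Proof.* Fix $h$. The sum over $(s,a)$ is at most $\sum_{s,a}\sum_tq_h^{\pi_t}(s,a)=T$. It is also at most
$$\sum_{s,a}\Big(\max_tq_h^{\pi_t}(s,a)\cdot\sum_tq_h^{\pi_t}(s,a)\Big)^{1/2}\le\sqrt{k_hT},$$
by Cauchy–Schwarz. ∎

### 3.2 Euclidean distance

We replace ApproPO's gradient steps by the center-of-gravity method (Levin, 1965; Newman, 1965), run with a Gaussian measure. Lemma 3.3 bounds a regularized determinant of the returned measurements, and this limits how long the method can run. A regularized determinant also drives the analysis of Obozov and Gasnikov (2026).

The difficulty is that the cuts also involve the target, which obeys no such bound. We therefore restrict $F$ to an ellipsoid and enlarge the ellipsoid whenever an answer falls outside it. Hazan et al. (2016) also learn an enclosing ellipsoid, for low-rank experts.

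> **Algorithm 1**
>
> Set $\rho=8(\Psi_T+\epsilon_1)$, $M=\rho^2I$, $V=\mathbb R^d$ and $\nu=N(0,\frac2TI)$.
>
> For $t=1,\dots,T$:
> 1. Let $\theta_t$ be the mean of $\nu$ conditioned on $V$, and let $E_t=\{x:x^\top M^{-1}x\le1\}$.
> 2. Let $c_t$ minimize $F(x)-\theta_t\cdot x$ over $E_t$. Choose $\lambda_t\in\partial F(c_t)$ with $(\lambda_t-\theta_t)\cdot(x-c_t)\ge0$ for all $x\in E_t$.
> 3. Obtain a best response $\pi_t$ to $\lambda_t$ and its estimate $\hat z_t$.
> 4. If $\hat z_t\notin E_t$, *enlarge*: $M\leftarrow M+\hat z_t\hat z_t^\top$.
> 5. Otherwise, *cut*: $V\leftarrow V\cap\{\theta:(\theta-\theta_t)\cdot(\hat z_t-c_t)\ge0\}$.
>
> Return the mixture of $\pi_1,\dots,\pi_T$ whose weights minimize $F(\sum_tw_t\hat z_t)$.

The vector $\lambda_t$ in step 2 exists by the optimality condition for $c_t$.

**Theorem 3.4.** *In $\ell_2$, with approximate oracles, Algorithm 1 has error at most*
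$$46\,(\Psi_T+\epsilon_1)\,T^{-1/2}+\epsilon_0+2\epsilon_1.$$

Up to the constant, this is ApproPO's bound with $\Psi_T$ in place of $\frac1{1-\gamma}$. The oracle errors enter in the same way, and the target need not be a cone. The proof is in Appendix A.

### 3.3 Distance in $\ell_1$

Here it suffices to give ApproPO the coordinatewise step sizes of AdaGrad (Duchi et al., 2011). Let $G$ be the convex conjugate of $F$. Its domain lies in $[-1,1]^d$, and $F(x)=\max_\lambda\{\lambda\cdot x-G(\lambda)\}$.

Start at a minimizer $\lambda_1$ of $G$. In round $t$, obtain a best response $\pi_t$ to $\lambda_t$ and put $x_t=\bar z(\pi_t)$. Let $D_t$ be the diagonal matrix with entries $D_t(c)=(\sum_{i\le t}x_i(c)^2)^{1/2}$, write $\|u\|_D^2=u^\top Du$, and choose
$$\lambda_{t+1}\in\arg\max_\lambda\Big\{\lambda\cdot x_t-G(\lambda)-\tfrac12\|\lambda-\lambda_t\|_{D_t}^2\Big\}.\tag{2}$$

**Theorem 3.5.** *In $\ell_1$, the uniform mixture of $\pi_1,\dots,\pi_T$ has error at most $3\Psi_T$.*

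The proof (Appendix B) combines the standard AdaGrad analysis with Lemma 3.3.

### 3.4 Removing the assumption on the norm

For a general norm, the player who chooses $\lambda$ has no dimension-free regret bound. We instead add constraints one at a time. Hanneke et al. (2021) and Assos et al. (2023) bound such procedures by showing that a long run contains a large triangular pattern. We follow this idea and find the sharp bound on such patterns in an MDP.

> **Algorithm 2**
>
> Set $n=\lfloor\sqrt T\rfloor$. For $i=1,\dots,n$:
> 1. Let $y_i$ minimize $F$ over $\mathrm{conv}(x_1,\dots,x_{i-1})$, with $y_1=0$.
> 2. Choose $\lambda_i\in\partial F(y_i)$ with $\lambda_i\cdot(x_j-y_i)\ge0$ for all $j<i$. Put $f_i(x)=F(y_i)+\lambda_i\cdot(x-y_i)$.
> 3. Run Hedge on the experts $1,\dots,i$ for $n$ rounds. When its weights are $w$, obtain a best response $\pi$ to $\sum_jw_j\lambda_j$ and give expert $j$ the payoff $f_j(\bar z(\pi))$.
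> 4. Let $\mu_i$ be the uniform mixture of these $n$ responses, and put $x_i=\bar z(\mu_i)$.
>
> Return the mixture of $\mu_1,\dots,\mu_n$ that minimizes $F$.

**Theorem 3.6.** *For every norm and every $T\ge2$, Algorithm 2 has error $O(\Phi_T)$, with a universal constant.*

The proof (Appendix C) tests the pattern against the matrix $1/(i-j)$. This device goes back to Kwapień and Pełczyński (1970); see also Srinivasan and Yehudayoff (2023).

## 4 Hard instances

### 4.1 From codes to MDPs

A *code* on labels $[n]$ has three parts:

* finitely valued random variables $\omega_0,\omega_1,\dots$;
* for each step $h$ and label $j$, a message $m_h(j)$, determined by $\omega_{0:h}$ and lying in a fixed set of size at most $k_h$;
* a decoder $Y_h(\omega_{0:h},m)$ with values in the unit ball.

Its *signals* are
$$x_j=\sum_h\gamma^h\,\mathbb E\,Y_h(\omega_{0:h},m_h(j)).$$
The code is *sequential* if each $m_h(j)$ is $m_{h-1}(j)$ followed by one of $A$ symbols, where $m_{-1}(j)$ is empty.

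**Lemma 4.1.** *Given a code and an integer $N$, there are policies $\pi_1,\dots,\pi_N$, not depending on the decoder, with the following property. For every $\sigma:[N]\to[n]$, some MDP has $\bar z(\pi_i)=x_{\sigma(i)}$ for all $i$ and $\mathrm{Cov}_h\le k_h$ for all $h$. For a sequential code, $A$ actions suffice.*

*Proof.* The state at step $h$ is $(\sigma,\omega_{0:h})$, with $\sigma$ fixed by the initial distribution. Actions are messages, and the decoder gives the measurement. Policy $\pi_i$ reads $\sigma$ from the state and plays $m_h(\sigma(i))$. The law of the state does not depend on the policy, so $\mathrm{Cov}_h\le k_h$. For a sequential code, store the earlier actions in the state and let $\pi_i$ play only the new symbol. ∎

Below we draw the instance at random and bound the average error, which bounds the worst case. The best-response oracle always breaks ties toward the smallest label.

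### 4.2 Random codes

Give the labels independent uniform messages, and let $S$ be the set of labels sharing the message that was sent. Decoding $S$ as $\mathbf 1_S/\sqrt{|S|}$ produces a simplex of scale $\Omega(\Psi_T)$. Decoding it as a basis vector indexed by $S$ gives the $\ell_1$ instance. We then adapt the simplex argument of Jaggi (2013) and Lan (2013), with the usual device of hiding the labels by a random permutation (Appendix D).

**Theorem 4.2.** *For either family, $\mathcal E_2(T)\ge\Psi_T/(24\sqrt T)$ and $\mathcal E_1(T)\ge\Psi_T/12$. The targets are single feasible points.*

These instances use a restricted policy class. When $\gamma\sqrt A>1$, which includes every $\gamma\ge0.71$, the exponents do not depend on that restriction.

**Corollary 4.3.** *Fix $A$ and $\gamma>A^{-1/2}$. The lower bounds $\Omega(T^{-1/2-\beta})$ in $\ell_2$ and $\Omega(T^{-\beta})$ in $\ell_1$ hold for finite deterministic MDPs in which $\Pi$ consists of all deterministic policies.*

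### 4.3 A comparison code

The $\ell_\infty$ instance has a different obstacle. One policy is feasible, but it lies at the end of a hidden chain, and each call advances only $O(\ln T)$ places along the chain. To realize the chain in an MDP, each coordinate must compare the policy's label with a threshold. A message of $b$ bits makes this comparison with bias of order $\min\{1,b/\ln T\}$.

The chain adapts the halving adversary of Littlestone (1988). The code builds on the standard reduction of greater-than to equality tests.

**Theorem 4.4.** *For either family and every $T\ge2$, $\mathcal E_\infty(T)=\Omega(\Phi_T)$. The target is the nonpositive orthant, and some $\pi\in\Pi$ is feasible.*

The proof is in Appendix E.

## 5 Conclusion

We determined how far the dimension-free guarantee of ApproPO can be improved in its own oracle model. The factor $\frac1{1-\gamma}$ can be replaced by $\Psi_T$ and by nothing of smaller order. Dimension-free guarantees also exist in every other norm, at a rate that can be as slow as $1/\ln T$.

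Our bounds count oracle calls, and we have not optimized the computation between them. Outside the cases covered by Corollary 4.3, faster rates may be possible when the oracle optimizes exactly over all policies.

---

# Supplementary Material

## A Proof of Theorem 3.4

We use two published facts.

* Under a log-concave probability density, every halfspace containing the mean has mass at least $1/e$ (Lovász and Vempala, 2007). In particular, $V$ always has positive Gaussian measure, so the algorithm is well defined.
* Under a centered Gaussian measure, a finite intersection of slabs $\{\xi:|\xi\cdot g|\le\Delta\}$ has mass at least the product of their masses (Šidák, 1967).

From now on, $M$ and $V$ denote their final values.

**Most rounds are cuts.** Let $X$ be the matrix with columns $\hat z_1,\dots,\hat z_T$. By (1), $X$ is the sum of the rank-one matrices $\gamma^hz(s,a)\,(q_h^{\pi_t}(s,a))_t^\top$ and an error matrix whose columns have norm at most $\epsilon_1$. By Lemma 3.3, its nuclear norm is at most $T(\Psi_T+\epsilon_1)=T\rho/8$. Applying $\ln(1+x^2)\le x$ to the singular values of $X/\rho$ gives
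$$\ln\det(M/\rho^2)\le\ln\det(I+XX^\top/\rho^2)\le T/8.\tag{3}$$
Each enlargement more than doubles the determinant. Hence there are at most $T/(8\ln2)$ enlargements and at least $0.81T$ cuts.

**A large error leaves a margin in every cut.** Let $\hat x$ minimize $F$ over $\mathrm{conv}(\hat z_1,\dots,\hat z_T)$, and put
$$\Delta=F(\hat x)-\mathrm{opt}-\epsilon_0-\epsilon_1.$$
The output has error at most $\Delta+\epsilon_0+2\epsilon_1$. Since $32\sqrt2<46$, it suffices to prove $\Delta<4\rho\sqrt{2/T}$. Suppose otherwise.

By optimality of $\hat x$, some $\theta^\star\in\partial F(\hat x)$ satisfies $\theta^\star\cdot(\hat z_t-\hat x)\ge0$ for all $t$. All subgradients of $F$, including $\theta^\star$ and $\lambda_t$, have norm at most one. With $g_t=\hat z_t-c_t$, convexity gives
$$\theta^\star\cdot g_t\ge\theta^\star\cdot(\hat x-c_t)\ge F(\hat x)-F(c_t).$$
In a cut round we have $\hat z_t\in E_t$. Step 2, the oracle guarantees and convexity then give
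$$\theta_t\cdot g_t\le\lambda_t\cdot g_t\le\lambda_t\cdot(z^\star-c_t)+\epsilon_0+\epsilon_1\le\mathrm{opt}-F(c_t)+\epsilon_0+\epsilon_1.$$
Subtracting,
$$(\theta^\star-\theta_t)\cdot g_t\ge\Delta\quad\text{in every cut round.}\tag{4}$$
In particular $g_t\ne0$, so each cut removes at least a $1/e$ fraction of the remaining mass. Therefore
$$\nu(V)\le(1-1/e)^{0.81T}\le e^{-0.37T}.\tag{5}$$

**The margin leaves too much mass.** Let $K$ be the intersection of the slabs $\{\xi:|\xi\cdot g_t|\le\Delta\}$ over the cut rounds. By (4), $\theta^\star+K\subseteq V$. Since $K$ is symmetric,
$$\nu(\theta^\star+K)=e^{-T\|\theta^\star\|^2/4}\int_K\cosh\big(\tfrac T2\theta^\star\cdot\xi\big)\,d\nu(\xi)\ge e^{-T/4}\nu(K).$$

Let $\nu'=N(0,\frac{2\rho^2}TM^{-1})$. Because $M\succeq\rho^2I$, (3) gives $d\nu/d\nu'\ge e^{-T/16}$ everywhere. In a cut round, both $\hat z_t$ and $c_t$ lie in the final ellipsoid, so $g_t^\top M^{-1}g_t\le4$. Under $\nu'$, the variable $\xi\cdot g_t$ thus has standard deviation at most $2\rho\sqrt{2/T}\le\Delta/2$. Each slab has mass at least $0.954>e^{-1/20}$, and Šidák's inequality gives $\nu'(K)\ge e^{-T/20}$. Hence
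$$\nu(V)\ge e^{-(1/4+1/16+1/20)T}=e^{-0.3625T},$$
which contradicts (5). ∎

## B Proof of Theorem 3.5

The extrema defining the iterates exist because $G$ is lower semicontinuous with bounded domain. Fix $\lambda\in\mathrm{dom}\,G$. Optimality in (2) gives
$$\lambda\cdot x_t-G(\lambda)\le\lambda_{t+1}\cdot x_t-G(\lambda_{t+1})-\tfrac12\|\lambda_{t+1}-\lambda_t\|_{D_t}^2+\tfrac12\|\lambda-\lambda_t\|_{D_t}^2-\tfrac12\|\lambda-\lambda_{t+1}\|_{D_t}^2.$$
Put $D_0=0$. Summed over $t$, the last two terms contribute at most
$$\tfrac12\sum_t\|\lambda-\lambda_t\|^2_{D_t-D_{t-1}}\le2\operatorname{tr}D_T.$$
With the convention $0/0=0$, we also have
$$(\lambda_{t+1}-\lambda_t)\cdot x_t-\tfrac12\|\lambda_{t+1}-\lambda_t\|_{D_t}^2\le\sum_c\frac{x_t(c)^2}{2D_t(c)}\le\operatorname{tr}(D_t-D_{t-1}).$$
Since $\lambda_1$ minimizes $G$, we have $\sum_tG(\lambda_{t+1})\ge\sum_tG(\lambda_t)$. Best response gives
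$$\lambda_t\cdot x_t-G(\lambda_t)\le\lambda_t\cdot z^\star-G(\lambda_t)\le\mathrm{opt}.$$
Summing over $t$ and maximizing over $\lambda$ yields
$$F\Big(\frac1T\sum_tx_t\Big)\le\mathrm{opt}+\frac{3\operatorname{tr}D_T}T.$$
Finally, (1), the triangle inequality and Lemma 3.3 give
$$\operatorname{tr}D_T\le\sum_h\gamma^h\sum_{s,a}\|z(s,a)\|_1\Big(\sum_tq_h^{\pi_t}(s,a)^2\Big)^{1/2}\le T\Psi_T.\qquad∎$$

## C Proof of Theorem 3.6

We use two published facts.

* With at most $n$ experts, $n$ rounds and payoffs in an interval of length $D$, Hedge has average regret at most $D\sqrt{\ln n/(2n)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).
* Let $r\ge2$ and $1/r+1/r'=1$. The operator $(Hg)_i=\sum_{j\ne i}g_j/(i-j)$ has norm $\pi\cot(\pi/(2r))\le2r$ on $\ell_{r'}(\mathbb Z)$ (Bañuelos and Kwaśnicki, 2019).

For $g$ supported on $[n]$, the second fact and Hölder's inequality give
$$\sum_{i=1}^n|(Hg)_i|\le2r\,n^{1/r}\|g\|_\infty^{1/r}\|g\|_1^{1/r'}.\tag{6}$$

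Let $R=\frac1{1-\gamma}$, and note that $\Phi_T\ge R\ln2/\ln T$. Every mixture has error at most $2R$, so we may assume $T\ge4$. Then $n\ge2$ and $\ln n\ge\frac13\ln T$.

**The triangular pattern.** Each $f_i$ is 1-Lipschitz, lies below $F$, and equals $F$ at a point of norm at most $R$. Thus $F(0)-2R\le f_i(0)\le F(0)$, and all payoffs lie in an interval of length $4R$. In each round of Hedge, best response gives
$$\sum_jw_jf_j(\bar z(\pi))\le\sum_jw_jf_j(z^\star)\le\mathrm{opt}.$$
Let $\eta=4R\sqrt{\ln n/(2n)}$, and let $u$ be the value of $F$ at the output. Step 2 and the regret bound give, respectively,
$$f_i(x_j)\ge F(y_i)\ge u\quad(j<i),\qquad f_i(x_j)\le\mathrm{opt}+\eta\quad(j\ge i).$$

Assume $u>\mathrm{opt}+\eta$, since otherwise the error is at most $\eta$. Put $\tau=(u+\mathrm{opt}+\eta)/2$ and
$$W=\sum_{i\ne j}\frac1{|i-j|}=2n\sum_{i=2}^n\frac1i\ge n\ln n.$$
The pattern implies
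$$\frac{u-\mathrm{opt}-\eta}2\,W\le\sum_{i\ne j}\frac{f_i(x_j)-\tau}{i-j}.\tag{7}$$

**Bounding the pattern.** Expand
$$f_i(x_j)-\tau=(f_i(0)-\tau)+\sum_h\gamma^h\sum_{s,a}q_h^{\mu_j}(s,a)\,\lambda_i\cdot z(s,a).$$
Since $\mathrm{opt}\le\tau\le u$, we have $|\tau-F(0)|\le R$ and so $|f_i(0)-\tau|\le3R$. By (6) with $g=\mathbf 1_{[n]}$ and $r=2$, the first term contributes at most $12Rn$ to (7).

Now fix $h$ and omit the factor $\gamma^h$. Since $|\lambda_i\cdot z(s,a)|\le1$, step $h$ contributes at most $W$. It also contributes at most $\sum_{s,a}\sum_{i=1}^n|(Hg^{s,a})_i|$, where $g^{s,a}_j=q_h^{\mu_j}(s,a)$. These vectors satisfy
$$\sum_{s,a}\|g^{s,a}\|_\infty\le k_h,\qquad\sum_{s,a}\|g^{s,a}\|_1=n.$$
Apply (6) with $r=2+\ln k_h\le4\ln k_h$, followed by Hölder's inequality over $(s,a)$. The contribution is at most $2rnk_h^{1/r}\le22\,n\ln k_h$.

Substituting into (7),
$$u-\mathrm{opt}\le\eta+\frac{24R}{\ln n}+2\sum_h\gamma^h\min\Big\{1,\frac{22\ln k_h}{\ln n}\Big\}.$$
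Since $\eta=O(R/\ln n)$, every term is $O(\Phi_T)$. ∎

## D Proofs of Theorem 4.2 and Corollary 4.3

Take $N=n=8T$ and let $\sigma$ be a uniformly random permutation. Let $w^\star$ be uniform on the first $4T$ labels. The target is the point $\sum_jw^\star_jx_j$, which is feasible and does not depend on $\sigma$.

**Lemma D.1.** *Suppose the seminorm $\mathcal N(a)=\|\sum_ja_jx_j\|$ is invariant under permutations of the labels. Let $u=\mathbf 1_P-\mathbf 1_Q$ for disjoint sets $P,Q$ of size $2T$. Then every $T$-call reduction has expected error at least $\mathcal N(u)/(8T)$.*

*Proof.* Fix the reduction's random seed. The label of a best response depends only on the query. Each call to either oracle can therefore be answered by revealing one pair $(i,\sigma(i))$. Given the at most $2T$ revealed pairs, $\sigma$ is uniform among the permutations that extend them.

Let $\bar w_j$ be the conditional expectation of the output's weight on label $j$. It is constant over the unrevealed labels. By Jensen's inequality, the conditional expected error is at least $\mathcal N(a)$, where $a=w^\star-\bar w$.

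Each half of $[n]$ has at least $2T$ unrevealed labels. By invariance, we may choose $P$ among those in the first half and $Q$ among those in the second. Swapping $P$ with $Q$ turns $a$ into a vector $a'$ with $a-a'=u/(4T)$. Hence
$$2\mathcal N(a)=\mathcal N(a)+\mathcal N(a')\ge\mathcal N(u)/(4T).\qquad∎$$

**The code.** At step $h$, let the $n$ messages be independent and uniform on a set of size $k_h$. For bounded actions, achieve this sequentially by appending an independent uniform symbol to each label's message. For a message $m$, let $S=\{j:m_h(j)=m\}$.

**The $\ell_2$ decoder.** Output $\mathbf 1_S/\sqrt{|S|}\in\mathbb R^n$, or $0$ if $S$ is empty. By symmetry, $x_j=\kappa e_j+\kappa'\mathbf 1$ for scalars $\kappa,\kappa'$, so $\mathcal N$ is permutation invariant.

Let $S_h$ be the set of labels sharing the message of label 1 at step $h$. Comparing the first two coordinates of $x_1$ and applying Jensen's inequality gives
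$$\kappa=\sum_h\gamma^h\,\mathbb E\frac{\mathbb 1\{2\notin S_h\}}{\sqrt{|S_h|}}\ge\sum_h\gamma^h\Big(1-\frac1{k_h}\Big)\Big(1+\frac{8T}{k_h}\Big)^{-1/2}\ge\frac{\Psi_T}6.$$
Since $\mathcal N(u)=2\kappa\sqrt T$, Lemma D.1 gives the bound $\Psi_T/(24\sqrt T)$.

**The $\ell_1$ decoder.** Output $e_S$ in the space whose coordinates are indexed by subsets of $[n]$. Let $U_h$ contain each label independently with probability $1/k_h$. Then
$$x_j(S)=\mathbb 1\{j\in S\}\sum_h\gamma^hk_h\Pr[U_h=S],$$
so
$$\mathcal N(a)=\sum_h\gamma^hk_h\,\mathbb E\Big|\sum_{j\in U_h}a_j\Big|.$$
This is permutation invariant.

Pair the labels of $P$ with those of $Q$. Then $Z=\sum_{j\in U_h}u_j$ is a sum of $2T$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $\frac2{k_h}(1-\frac1{k_h})\ge\frac1{k_h}$. Its variance $\alpha$ is at least $2T/k_h$, and $\mathbb EZ^4\le\alpha+3\alpha^2$. Hölder's inequality gives
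$$\mathbb E|Z|\ge\frac{\alpha^{3/2}}{(\alpha+3\alpha^2)^{1/2}}\ge\tfrac12\min\{\alpha,\sqrt\alpha\}.$$
Thus
$$\mathcal N(u)\ge T\sum_h\gamma^h\min\Big\{1,\sqrt{k_h/(2T)}\Big\}\ge T\Psi_T/\sqrt2,$$
and Lemma D.1 gives the bound $\Psi_T/12$. ∎

**Proof of Corollary 4.3.** Use a tree with branching at most $A$ and exactly $8T$ leaves, all at depth $h_0=\lceil\log_A(8T)\rceil$. Leaf $i$ is absorbing and has measurement $e_{\sigma(i)}$. All other measurements are zero. Every deterministic policy reaches a known leaf, and the oracle returns a fixed representative policy for the best leaf. Lemma D.1 therefore applies with $x_j=\frac{\gamma^{h_0}}{1-\gamma}e_j$. Both bounds follow from $\gamma^{h_0}\ge\gamma(8T)^{-\beta}$. ∎

## E Proof of Theorem 4.4

Let $r=\lceil11\ln(100T)\rceil$ and $n_t=1+2rt$. Let $n=2^L$ be the least power of two greater than $n_T$, so that $L=O(\ln T)$. Put $d=2^{n+3}$.

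### E.1 The chain

Draw independent uniform vectors $\xi_1,\dots,\xi_{n-1}\in\{\pm1\}^d$. Set $S_0=[d]$ and $S_j=\{c\in S_{j-1}:\xi_j(c)=1\}$. Define
$$v_j(c)=\xi_j(c)\,\mathbb 1\{c\in S_{j-1}\}\quad(j<n),\qquad v_n=0.$$
Let $y(c)$ be the first $j$ with $\xi_j(c)=-1$, or $n$ if there is none. With $y'(c)=\min\{y(c)+1,n\}$, every $j\in[n]$ satisfies
$$v_j(c)=2\cdot\mathbb 1\{j<y(c)\}-\mathbb 1\{j<y'(c)\}.\tag{8}$$

**Lemma E.1.** *Let $1\le t\le T$, and fix $\lambda\in\mathbb R^d$ and $\xi_1,\dots,\xi_{n_{t-1}}$. The smallest label minimizing $\lambda\cdot v_j$ exceeds $n_t$ with probability at most $0.09/T$.*

*Proof.* Put $X_j=\lambda\cdot v_j$ and $\alpha_j=(\sum_{c\in S_{j-1}}\lambda(c)^2)^{1/2}$. For $j<n$, given $\xi_1,\dots,\xi_{j-1}$, the variable $X_j$ is symmetric, with variance $\alpha_j^2$ and fourth moment at most $3\alpha_j^4$. By the Paley–Zygmund inequality, $X_j\le-\alpha_j/2$ with conditional probability at least $3/32$. This also holds when $\alpha_j=0$.

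Let $J$ be the first $j>n_{t-1}$ for which that event occurs. Except with probability $(29/32)^r$, it exists and satisfies $J\le n_{t-1}+r$. Condition on such a $J$ and on $\xi_1,\dots,\xi_J$.

If $\alpha_J=0$, then $X_j=X_J=0$ for all $j>J$. Otherwise, $\mathbb EX_j^2\le2^{-(j-J-1)}\alpha_J^2$ for $j>J$, and Chebyshev's inequality gives
$$\Pr[\exists\,j>J+r:\ X_j<X_J]\le4\sum_{i\ge r}2^{-i}=8\cdot2^{-r}.$$
Outside these exceptional events, no label above $n_t\ge J+r$ is strictly better than $J$. Their total probability is at most $9(29/32)^r\le0.09/T$. ∎

### E.2 The code

Let $B_h=\lfloor\log_2k_h\rfloor$ for bounded coverability, and $B_h=(h+1)\lfloor\log_2A\rfloor$ for bounded actions. In both cases $\frac12\log_2k_h\le B_h\le\log_2k_h$.

Identify label $j$ with the $2L$-bit expansion of $j-1$, most significant bit first. Its first $L$ bits are zero. Read any bit beyond position $2L$ as zero.

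The shared randomness consists of a uniform position $\ell\in[2L]$ and independent uniform signs $\chi(w)$, one for each bit string $w$ of length at most $2L$. The message $m_h(j)$ is the first $B_h$ bits of the sequence
$$\chi(j_{1:\ell}),\ j_{\ell+1},\ j_{\ell+2},\ \dots$$
For bounded actions this code is sequential, since each step appends $\lfloor\log_2A\rfloor$ bits.

Let $b=\min\{B_h,L\}$. For any label $y$, the decoder can compute
$$\varphi_y=\tfrac12\,\chi(j_{1:\ell})\Big[y_\ell\,\chi(y_{1:\ell-1}0)+\chi(y_{1:\ell})\,\mathbb 1\{j_{\ell+1:\ell+b-1}<y_{\ell+1:\ell+b-1}\}\Big]\in[-1,1].$$
Here strings are compared lexicographically, and the indicator is zero when $b=1$.

Averaged over $\chi$, this equals $\frac12$ if $j<y$ and their first differing position lies in $[\ell,\ell+b-1]$. Otherwise the average is zero. A differing position exceeds $L\ge b$, so exactly $b$ values of $\ell$ qualify. Hence
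$$\mathbb E\varphi_y=\frac b{4L}\,\mathbb 1\{j<y\}.$$

Let coordinate $c$ of the decoder be $(2\varphi_{y(c)}-\varphi_{y'(c)})/3\in[-1,1]$. By (8), the signals are $x_j=\kappa v_j$, where
$$\kappa=\frac1{12}\sum_h\gamma^h\min\{1,B_h/L\}=\Omega(\Phi_T).$$

### E.3 The reduction cannot reach the end of the chain

Apply Lemma 4.1 with $N=100nT+T+1$ policies. Assign the labels $2,\dots,n$ to uniformly random distinct policies among $\pi_2,\dots,\pi_N$. Give all other policies label 1, for which the oracle returns $\pi_1$. The policy with label $n$ has long-term measurement zero and is feasible.

Fix the reduction's random seed. As in Nemirovski (1994), we compare its run with a truncated run. In the truncated run:

* the $t$-th best-response call optimizes only over labels at most $n_t$;
* an estimation call on a policy not yet returned is answered by $x_1$.

The $t$-th best-response query of the truncated run depends only on $\sigma$ and $\xi_1,\dots,\xi_{n_{t-1}}$. By Lemma E.1, all its best-response answers are correct except with probability $0.09$.

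The truncated run depends on $\sigma$ only through the positions of the returned labels. Given its history and the vectors $\xi_j$, each unreturned label in $\{2,\dots,n\}$ is uniformly placed among at least $100nT$ policies. Hence all its estimation answers are correct except with probability $T\cdot n/(100nT)=0.01$. Label $n$ is never returned, and at most one policy has output weight above $\frac12$. That policy has label $n$ with probability at most $0.01$.

Finally, $S_{n-1}$ is empty with probability at most $(1-2^{1-n})^d\le e^{-16}$.

So with probability at least $\frac12$, the true and truncated runs coincide, the output puts weight at least $\frac12$ on labels below $n$, and there is some $c\in S_{n-1}$. For this coordinate, $x_j(c)=\kappa$ for every $j<n$, while $x_n(c)=0$. The output is then at $\ell_\infty$ distance at least $\kappa/2$ from the nonpositive orthant. Its expected error is at least $\kappa/4=\Omega(\Phi_T)$. ∎
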